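\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dwm}{d_{\mathrm{WM}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Gaussian Approximation Theorem\\
for Wasserstein Mahalanobis Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein Mahalanobis distance of Wang, Li and Moosm\"uller measures an optimal transport displacement against the covariance of the displacements to nearby measures. For Gaussians with a common covariance, pushed forward by a diffeomorphism, they bound its deviation from the Mahalanobis distance between the images of the means. The bound depends on an exponent $p\ge2$ that describes how nearly the displacements are translations.

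We prove their theorem from two elementary lemmas, without perturbing a pseudo-inverse or changing the reference measure. For $p=2$, it is enough to test the covariance operator on constant vector fields. For $p>2$, integration by parts shows that the diffeomorphism is affine, so the error is zero. The Hellinger term in the original bound is not needed, and the constant is explicit and independent of the number of neighbors. An example shows that the rank convention of the original proof cannot be omitted.

\emph{Keywords: Mahalanobis distance, optimal transport, Gaussian measures, rigidity}

\emph{MSC: 49Q22, 62H20}
\end{abstract}

\tableofcontents

\section{Introduction}

A Mahalanobis distance \cite{Mahalanobis} expresses a displacement in units of the spread of the data. Singer and Coifman \cite{SC} found that a local version undoes an unknown change of coordinates $f$. The covariance of the image of a small ball records how $f$ stretches that ball, and inverting the covariance removes the stretching to leading order.

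Wang, Li and Moosm\"uller \cite{WLM} carried this construction over to data whose points are probability measures. Their main theorem \cite[Theorem~3]{WLM} concerns Gaussians $\alpha=\N(m_\alpha,\Sigma)$ and $\beta=\N(m_\beta,\Sigma)$, with neighborhoods of radius $\delta$. It compares their distance $\dwm(f_\sharp\alpha,f_\sharp\beta)$ with the Singer--Coifman distance $d_M(f(m_\alpha),f(m_\beta))$. The proof compares each distance with a third one, built from the linearization of $f$. This takes two rounds of pseudo-inverse perturbation, entrywise estimates for squared Gram matrices, and an isometry between two $L^2$ spaces, which introduces a Hellinger distance into the error. We ask:

\emph{Can the theorem be proved without estimating the difference of two inverse covariances?}

It can. The theorem assumes that, when the mean moves by $u$, the squared $L^2$ distance between the transport displacement and its linearized counterpart is $O(\|u\|^p)$ for some $p\ge2$. We separate two cases and show that
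\[
\dwm^2(f_\sharp\alpha,f_\sharp\beta)-d_M^2(f(m_\alpha),f(m_\beta))
=\begin{cases}
O(\|m_\alpha-m_\beta\|^2/\delta^2), & p=2,\\
0, & p>2.
\end{cases}
\]
For $p=2$, the error asserted in \cite{WLM} has the same order as the two squared distances themselves. A lower bound on the $n$-th eigenvalue of each covariance therefore suffices (Lemma~\ref{lem:eig}). For $p>2$, the hypothesis at a single mean already forces $f$ to be affine on all of $\R^n$ (Lemma~\ref{lem:rigid}), and then the two distances agree. We retain the rank convention of \cite{WLM}, which appears there in a footnote to the proof; see Remark~\ref{rem:rank}.

The closest related work is the revised version \cite{WLMrev} of that paper. It obtains a fourth-order estimate for general parameterized families, again by comparing inverse covariances. It assumes a uniform third-order expansion of the displacements and bounds on $D^3f$ and $J_f^{-1}$, none of which is assumed here. That is a different theorem, and we do not reprove it. For point data, Malik, Shen, Wu and Wu \cite{MSWW} showed that inverting too many eigenvalues of a local covariance can spoil a distance estimate, and our Example~\ref{ex:rank} exhibits this effect for measures. The affine case and the coupling in \eqref{eq:lip} come from \cite{WLM}. Lemma~\ref{lem:rigid} is related to moment measures \cite{CK} and their Stein kernels \cite{Fathi}, as explained in Remark~\ref{rem:moment}, although our proof uses neither theory.

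Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:dwm} recalls the definition of $\dwm$. Section~\ref{sec:approx} contains the theorem and its complete proof. Appendix~\ref{sec:app} gives two complements that the proof does not use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Euclidean Mahalanobis distances}

A point $y\in\R^n$ with neighbors $y_1,\dots,y_K$ has local covariance
\[
C_y=\frac1K\sum_{i=1}^K(y_i-y)(y_i-y)^\top ,
\]
normalized as in \cite[Section~4]{WLM}. For two points with given neighbors, put
\begin{equation}\label{eq:dm}
d_M^2(y,z)=\tfrac12\,(y-z)^\top\bigl(C_y^\dagger+C_z^\dagger\bigr)(y-z),
\end{equation}
where $\dagger$ is the Moore--Penrose pseudo-inverse. Norms of matrices and multilinear maps are operator norms. The eigenvalues of a positive semidefinite operator of finite rank are written $\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_{\min}^+$ is the least positive one.

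\subsection{Optimal transport and displacement functions}

Let $\mu,\nu$ be probability measures on $\R^n$ with finite second moments, and let $\mu$ have a density. By Brenier's theorem \cite[Theorem~2.12]{Villani}, the minimum of $\E\|Y'-Y\|^2$ over couplings of $Y\sim\mu$ and $Y'\sim\nu$ is attained by a unique coupling, which has the form $Y'=T_\mu^\nu(Y)$. The \emph{displacement function} is
\[
g_\mu^\nu=T_\mu^\nu-\mathrm{id}\in L^2(\mu).
\]
Here $L^2(\mu)$ is the space of square-integrable vector fields, with inner product $\langle\cdot,\cdot\rangle_\mu$ and norm $\|\cdot\|_\mu$. We identify a vector of $\R^n$ with the corresponding constant field. Since $\mu$ has mass one, this embeds $\R^n$ isometrically in $L^2(\mu)$.

The Hellinger distance between probability measures with densities $\rho_1,\rho_2$ is given by $H^2=\frac12\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2$. We only need that $0\le H\le1$.

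\section{The Mahalanobis distance between measures}\label{sec:dwm}

A measure $\mu$ with neighbors $\mu_1,\dots,\mu_K$ has the covariance operator
\[
F_\mu=\frac1K\sum_{i=1}^K g_\mu^{\mu_i}\,\langle g_\mu^{\mu_i},\cdot\rangle_\mu
\qquad\text{on }L^2(\mu).
\]
Let $F_{\mu,(n)}$ be the part of its spectral decomposition that belongs to $\lambda_1,\dots,\lambda_n$, with ties broken arbitrarily.

\begin{definition}[\cite{WLM,WLMrev}]\label{def:dwm}
For two measures with given neighbors, the \emph{Wasserstein Mahalanobis distance} is given by
\begin{equation}\label{eq:dwm}
\dwm^2(\mu,\nu)=\tfrac12\Bigl(\langle g_\mu^\nu,F_{\mu,(n)}^\dagger g_\mu^\nu\rangle_\mu
+\langle g_\nu^\mu,F_{\nu,(n)}^\dagger g_\nu^\mu\rangle_\nu\Bigr).
\end{equation}
\end{definition}

\begin{remark}[The rank convention]\label{rem:rank}
In \cite{WLM} the definition is written with $F_\mu^\dagger$, and the main theorem is proved under the assumption that the covariance has the same rank as its linearized counterpart, hence rank at most $n$. This is stated in the footnote in \cite[Appendix~A.8]{WLM}, for a coefficient matrix $B$ that has the same rank as $F_\mu$. Under that assumption $F_{\mu,(n)}=F_\mu$, so Definition~\ref{def:dwm} contains their setting. It also covers larger ranks, where it is the quantity computed by \cite[Algorithm~2]{WLM} and adopted as the definition in \cite{WLMrev}. With neither the rank assumption nor the truncation, the theorem is false for $p=2$; see Example~\ref{ex:rank}.
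\end{remark}

\section{Approximation results for Gaussian measures}\label{sec:approx}

Fix a positive definite matrix $\Sigma$, a radius $\delta>0$, and a smooth diffeomorphism $f:\R^n\to\R^n$ with bounded Jacobian $J_f$. Let $\alpha=\N(m_\alpha,\Sigma)$ and $\beta=\N(m_\beta,\Sigma)$. Sample $N$ means uniformly from the ball $B(m_\alpha,\delta)$ and $K$ means uniformly from $B(m_\beta,\delta)$. Each sampled mean $m'$ supplies the neighbor $f(m')$ for $d_M$ and the neighbor $f_\sharp\N(m',\Sigma)$ for $\dwm$.

We work at one endpoint at a time. Let $m$ be one of $m_\alpha,m_\beta$, let $m+h$ be the other, and let $m+u_1,\dots,m+u_K$ be the means sampled around $m$ (read $N$ for $K$ when $m=m_\alpha$). Write
\[
X\sim\N(m,\Sigma),\qquad \mu=f_\sharp\N(m,\Sigma),\qquad J=J_f(m),\qquad s_m=\sigma_{\min}(J)>0,
\]
where $\sigma_{\min}$ is the least singular value. Moving the mean by $u$ produces the two displacements
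\[
v(u)=f(m+u)-f(m)\in\R^n,\qquad g(u)=g_\mu^{f_\sharp\N(m+u,\Sigma)}\in L^2(\mu).
\]
The covariances at this endpoint are
\[
C=\frac1K\sum_{i=1}^Kv(u_i)v(u_i)^\top,\qquad
F=\frac1K\sum_{i=1}^Kg(u_i)\langle g(u_i),\cdot\rangle_\mu .
\]
Thus $d_M^2(f(m_\alpha),f(m_\beta))$ and $\dwm^2(f_\sharp\alpha,f_\sharp\beta)$ are the averages, over the two endpoints, of
\begin{equation}\label{eq:forms}
q_M=v(h)^\top C^\dagger v(h)
\qquad\text{and}\qquad
q_{\mathrm{WM}}=\langle g(h),F_{(n)}^\dagger g(h)\rangle_\mu .
\end{equation}

\subsection{Affine maps}

\begin{proposition}[{\cite[Theorem~2]{WLM}}]\label{prop:affine}
If $f$ is affine, then $\dwm(f_\sharp\alpha,f_\sharp\beta)=d_M(f(m_\alpha),f(m_\beta))$.
\end{proposition}

\begin{proof}
The measure $f_\sharp\N(m+u,\Sigma)$ is the translate of $\mu$ by $v(u)$. Translation is optimal, because $\E\|Y'-Y\|^2\ge\|\E Y'-\E Y\|^2$ for every coupling. Hence $g(u)=v(u)$. So $F$ acts as $C$ on the constant fields and vanishes on their orthogonal complement. It follows that $F_{(n)}=F$ and $q_{\mathrm{WM}}=q_M$.
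\end{proof}

\subsection{General maps}

Estimate \eqref{eq:main} below is \cite[Theorem~3]{WLM}. Its four assumptions are recalled in Section~\ref{sec:assumptions}. Write $\tilde f^{m}(x)=f(m)+J_f(m)(x-m)$.

\begin{theorem}[Main Result]\label{thm:main}
Let $f$ satisfy Assumption~\ref{a:reg}. Let Assumptions~\ref{a:sample} and~\ref{a:disp} hold at $m_\alpha$ and $m_\beta$, with exponent $p\ge2$. When $p=2$, let Assumption~\ref{a:local} hold at both means as well. Then
\begin{equation}\label{eq:main}
\begin{aligned}
\dwm^2(f_\sharp\alpha,f_\sharp\beta)
={}&d_M^2(f(m_\alpha),f(m_\beta))
+O\!\left(\frac{\|m_\alpha-m_\beta\|^2}{\delta^{3-p/2}}\right)\\
&+O\!\left(\frac{\|m_\alpha-m_\beta\|^2}{\delta^2}
\Bigl[H(\tilde f^{m_\alpha}_\sharp\alpha,f_\sharp\alpha)
+H(\tilde f^{m_\beta}_\sharp\beta,f_\sharp\beta)\Bigr]\right).
\end{aligned}
\end{equation}
More precisely, let $L=\sup_x\|J_f(x)\|$ and $s=\min\{s_{m_\alpha},s_{m_\beta}\}$.
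\begin{enumerate}
\item[(i)] If $p=2$, then
\[
\bigl|\dwm^2(f_\sharp\alpha,f_\sharp\beta)-d_M^2(f(m_\alpha),f(m_\beta))\bigr|
\le\frac{9(n+2)L^2}{s^2}\cdot\frac{\|m_\alpha-m_\beta\|^2}{\delta^2}.
\]
\item[(ii)] If $p>2$, then $f$ is affine and the two distances are equal.
\end{enumerate}
In particular, \eqref{eq:main} holds without its last term.
\end{theorem}

\begin{remark}
No relation between $\|m_\alpha-m_\beta\|$ and $\delta$ is required, and the constant in (i) does not involve $N$, $K$ or $\Sigma$. For $p=2$, neither \eqref{eq:main} nor (i) says that the relative error is small. It does become small as $\Sigma\to0$; see Proposition~\ref{prop:thin}.
\end{remark}

\subsubsection{The assumptions}\label{sec:assumptions}

These are Assumptions 1--4 of \cite{WLM}, with the last three written at the endpoint $m$.

\begin{assumption}\label{a:reg}
The smooth diffeomorphism $f$ satisfies $L=\sup_x\|J_f(x)\|<\infty$ and $M=\sup_x\|D^2f(x)\|<\infty$.
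\end{assumption}

\begin{assumption}\label{a:sample}
The radius $\delta$ is small, and $\|C-\overline C\|\le\frac12\lambda_{\min}^+(\overline C)$, where $\overline C=\E[v(U)v(U)^\top]$ and $U$ is uniform on $B(0,\delta)$.
\end{assumption}

The threshold for $\delta$ is left unspecified in \cite{WLM}. For us, ``small'' means
\begin{equation}\label{eq:small}
5M\sqrt{n+2}\;\delta\le s_m .
\end{equation}

Since $\tilde f^m$ is affine, the displacement function that it produces in place of $g(u)$ is the constant field $Ju$. The remaining assumptions compare the two.

\begin{assumption}\label{a:disp}
For some $r\ge\max\{\|h\|,\delta\}$, we have $\|g(u)-Ju\|_\mu^2=O(\|u\|^p)$ on the ball $\|u\|\le r$.
\end{assumption}

\begin{assumption}\label{a:local}
For every $i$ we have $\|g(u_i)-Ju_i\|_\mu^2\le c_\xi\|u_i\|^2$, where, with $\kappa=\|J\|/s_m$,
\[
0<\sqrt{c_\xi}<\min\left\{1,\ \frac{\|J\|^4}{15(n+2)^2\kappa^4},\ \frac{\|J\|}{15(n+2)^2\kappa^4}\right\}.
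\]
\end{assumption}

\subsubsection{Proof of the main result}

The first lemma handles $p=2$.

\begin{lemma}\label{lem:eig}
Put $a=s_m\delta/\sqrt{n+2}$. Under Assumptions~\ref{a:reg}, \ref{a:sample} and~\ref{a:local}, both $\lambda_n(C)$ and $\lambda_n(F)$ are at least $a^2/9$.
\end{lemma}

\begin{proof}
For $\|u\|\le\delta$, Taylor's formula and \eqref{eq:small} give $\|v(u)-Ju\|\le M\delta^2/2\le a/10$. Since $\|J\|/\kappa^4\le s_m$, Assumption~\ref{a:local} gives $\|g(u_i)-Ju_i\|_\mu\le a/10$. Therefore
\begin{equation}\label{eq:close}
\|g(u_i)-v(u_i)\|_\mu\le a/5\qquad\text{for all }i.
\end{equation}

Let $e\in\R^n$ be a unit vector. Because $\E[UU^\top]=\frac{\delta^2}{n+2}I$, we have $\E(e\cdot JU)^2\ge a^2$. Minkowski's inequality then yields $(e^\top\overline Ce)^{1/2}\ge9a/10$. So $\overline C$ is positive definite, and Assumption~\ref{a:sample} gives
\[
\lambda_n(C)\ge\tfrac12\lambda_n(\overline C)\ge\tfrac12(9a/10)^2\ge(3a/5)^2 .
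\]
Now view $e$ as a constant field. By \eqref{eq:close} and Minkowski's inequality,
\[
\langle e,Fe\rangle_\mu^{1/2}
=\Bigl(\frac1K\sum_{i=1}^K\langle e,g(u_i)\rangle_\mu^2\Bigr)^{1/2}
\ge(e^\top Ce)^{1/2}-\frac a5\ge\frac{2a}5\ge\frac a3 .
\]
The constant fields form an $n$-dimensional subspace of $L^2(\mu)$, so $\lambda_n(F)\ge a^2/9$ by the min--max principle.
\end{proof}

The second lemma handles $p>2$.

\begin{lemma}\label{lem:rigid}
Let $f$ satisfy Assumption~\ref{a:reg}. If $\|g(u)-Ju\|_\mu=o(\|u\|)$ as $u\to0$, then $f$ is affine.
\end{lemma}

\begin{proof}
Put $Y=f(X)$ and let $\phi\in C_c^\infty(\R^n)$. The random vectors $f(X+u)$ and $Y+g(u)(Y)$ have the same law, so
\[
\bigl|\E\phi(f(X+u))-\E\phi(Y+Ju)\bigr|\le\|\nabla\phi\|_\infty\|g(u)-Ju\|_\mu=o(\|u\|).
\]
The two expectations therefore have the same gradient at $u=0$:
\begin{equation}\label{eq:test}
\E\bigl[J_f(X)^\top\nabla\phi(Y)\bigr]=\E\bigl[J^\top\nabla\phi(Y)\bigr].
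\end{equation}
We use this identity twice to show that $A(x)=J_f(x)^{-1}J$ equals $I$ for all $x$.

\emph{Step 1: $A(x)$ is similar to a positive definite matrix.}
As $f$ is a diffeomorphism, $Y$ has a smooth positive density $e^{-V}$. Integrate \eqref{eq:test} by parts, on the left against the density of $X$ and on the right against that of $Y$. There are no boundary terms, since $\phi$ and $\phi\circ f$ have compact support. We get
\[
\E\bigl[\phi(Y)\,\Sigma^{-1}(X-m)\bigr]=\E\bigl[\phi(Y)\,J^\top\nabla V(Y)\bigr].
\]
Since $\phi$ is arbitrary,
\begin{equation}\label{eq:score}
f^{-1}(y)-m=\Sigma J^\top\nabla V(y)\qquad\text{for all }y.
\end{equation}
Differentiating at $y=f(x)$ gives $A(x)=\Sigma J^\top\nabla^2V(f(x))J$. Hence $\Sigma^{-1/2}A(x)\Sigma^{1/2}$ is symmetric. Its least eigenvalue is continuous in $x$, is never zero, and equals $1$ at $x=m$. All its eigenvalues $t_1(x),\dots,t_n(x)$ are thus positive, and
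\[
D(x):=\tr\bigl(A(x)+A(x)^{-1}-2I\bigr)=\sum_{j=1}^n\frac{(t_j(x)-1)^2}{t_j(x)}\ge0,
\]
with equality only if $A(x)=I$.

\emph{Step 2: $D$ has mean zero.}
The vector field $\Psi(y)=J^{-1}y-f^{-1}(y)$ satisfies
\[
\tr\bigl[J_\Psi(f(x))(J_f(x)-J)\bigr]
=\tr\bigl[(J^{-1}-J_f(x)^{-1})(J_f(x)-J)\bigr]=D(x).
\]
Choose $\chi\in C_c^\infty(\R^n)$ with $\chi\ge0$ and $\chi(0)=1$. For $R>0$, take the $j$-th coordinate of \eqref{eq:test} with $\phi(y)=\chi(y/R)\Psi_j(y)$, and sum over $j$. This gives
\[
\E\bigl[\chi(Y/R)D(X)\bigr]
=-\frac1R\,\E\bigl[\nabla\chi(Y/R)^\top(J_f(X)-J)\Psi(Y)\bigr]
\le\frac{2L\|\nabla\chi\|_\infty}{R}\,\E\|J^{-1}f(X)-X\|.
\]
The last expectation is finite because $f$ is Lipschitz. Letting $R\to\infty$, Fatou's lemma gives $\E D(X)=0$. Since $D$ is continuous and nonnegative and $X$ has full support, $D\equiv0$. Hence $A\equiv I$, that is, $J_f\equiv J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
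If $p>2$, Assumption~\ref{a:disp} gives $\|g(u)-Ju\|_\mu=O(\|u\|^{p/2})=o(\|u\|)$. Then $f$ is affine by Lemma~\ref{lem:rigid}, and Proposition~\ref{prop:affine} proves (ii).

Let $p=2$. Comparing the optimal coupling with $(f(X),f(X+u))$, we have
\begin{equation}\label{eq:lip}
\|g(u)\|_\mu^2\le\E\|f(X+u)-f(X)\|^2\le L^2\|u\|^2,
\qquad\text{and also}\qquad \|v(u)\|\le L\|u\|.
\end{equation}
Lemma~\ref{lem:eig} gives $\|C^\dagger\|\le9/a^2$ and $\|F_{(n)}^\dagger\|\le9/a^2$. Both numbers in \eqref{eq:forms} therefore lie in $[0,\,9L^2\|h\|^2/a^2]$, and so
\[
|q_{\mathrm{WM}}-q_M|\le\frac{9(n+2)L^2}{s_m^2}\cdot\frac{\|h\|^2}{\delta^2}.
\]
Averaging over the two endpoints proves (i). Since $3-p/2=2$ when $p=2$, statements (i) and (ii) give \eqref{eq:main} for every $p\ge2$.
\end{proof}

\begin{remark}\label{rem:moment}
Suppose $m=0$ and $\Sigma=J=I$. Step~1 of Lemma~\ref{lem:rigid} then says that $V$ is convex and that $\nabla V$ pushes $e^{-V}dy$ to the standard Gaussian. In the language of Cordero-Erausquin and Klartag \cite{CK}, the Gaussian is the moment measure of $V$, and $A$ is the Stein kernel constructed by Fathi \cite[Theorem~2.3]{Fathi}. The uniqueness theorem of \cite{CK} would also show that $V$ is quadratic. Step~2 proves this special case directly.
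\end{remark}

\appendix

\section{Additional results}\label{sec:app}

\subsection{The full pseudo-inverse}

Suppose that $F^\dagger$ replaces $F_{(n)}^\dagger$ in \eqref{eq:dwm} and that nothing is assumed about the rank. Part (ii) of Theorem~\ref{thm:main} is unchanged, because $\rank F\le n$ for affine $f$. For $p=2$, inequality \eqref{eq:lip} still gives
\[
0\le\langle g(h),F^\dagger g(h)\rangle_\mu\le L^2\|h\|^2/\lambda_{\min}^+(F).
\]
So \eqref{eq:main} remains true if its constant may depend on $\delta^2/\lambda_{\min}^+(F)$ at the two endpoints. The next example shows that no uniform constant exists, even when $f$, $\Sigma$, $N$ and $K$ are fixed.

\begin{example}\label{ex:rank}
Take $n=1$, $\Sigma=1$ and $f(x)=x+\epsilon\sin x$ with $\epsilon=10^{-3}$. Let $m_\beta=0$ and $m_\alpha=h$, with $0<h,\delta<1$. At both means use offsets $u_i=\delta z_i$, where $K\ge3$, the $z_i\in[-1,1]$ are distinct and nonzero, and $\frac1K\sum_i z_i^2\in[0.3,0.4]$. A uniform sample has these properties with probability tending to one as $K\to\infty$.

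\emph{The assumptions hold.}
Assumption~\ref{a:reg} and \eqref{eq:small} are clear. From $|f'-1|\le\epsilon$ we get $|C-\overline C|<0.1\,\delta^2<\overline C/2$, which is Assumption~\ref{a:sample}. The map $f(x)\mapsto f(x+u)$ is increasing and hence optimal. In the coordinate $x=f^{-1}(y)$ we therefore have
\begin{equation}\label{eq:sine}
g(u)=f(x+u)-f(x)=u+\epsilon\sin u\,\cos x-\epsilon(1-\cos u)\sin x .
\end{equation}
By the mean value theorem, $|g(u)-Ju|\le2\epsilon|u|$. This gives Assumption~\ref{a:disp} with $p=2$. It also gives Assumption~\ref{a:local}, since $2\epsilon<(1-\epsilon)^4/135$.

\emph{The estimate fails.}
Work at $m=0$. A nonzero linear combination of $u$, $\sin u$ and $1-\cos u$ vanishes at $0$ and at no more than two other points of $(-1,1)$. Otherwise, by Rolle's theorem, its second derivative would be a combination of $\sin u$ and $\cos u$ with two zeros less than $\pi$ apart, and all three coefficients would vanish. Consequently the fields $g(u)$ at any three distinct nonzero points of $(-1,1)$ form a basis of $\operatorname{span}\{1,\cos x,\sin x\}$. In particular $g(h)$ lies in the range of $F$, and the Cauchy--Schwarz inequality gives
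\begin{equation}\label{eq:cs}
\langle w,g(h)\rangle_\mu^2\le\langle w,Fw\rangle_\mu\,\langle g(h),F^\dagger g(h)\rangle_\mu
\qquad\text{for all }w\in L^2(\mu).
\end{equation}
Choose $w=\sin x$, which is orthogonal to $1$ and $\cos x$. By \eqref{eq:sine},
\[
\langle g(h),F^\dagger g(h)\rangle_\mu
\ge\frac{(1-\cos h)^2}{\frac1K\sum_i(1-\cos u_i)^2}
\ge\frac{4h^4}{9\delta^4}.
\]
On the other hand, $d_M^2(f(h),f(0))=O(h^2/\delta^2)$ and $H\le1$. So \eqref{eq:main} with the full pseudo-inverse would bound the left side by $O(h^2/\delta^2)$. This is false whenever $h/\delta\to\infty$, for instance when $\delta=h^2\to0$.

Restricting to $h\le\delta$ does not give a bound uniform over the admissible samples either. Fix $\delta$, put $h=\delta/2$, and choose $w$ orthogonal to $g(0.6\,\delta)$ but not to $g(h)$. If the $z_i$ stay distinct and tend to $0.6$, then $\langle w,Fw\rangle_\mu\to0$, and \eqref{eq:cs} forces $\langle g(h),F^\dagger g(h)\rangle_\mu\to\infty$.
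\end{example}

\subsection{The point-mass limit}

In \cite[Corollary~1]{WLM}, the limit $\Sigma\to0$ is treated by taking $p=4$ in \eqref{eq:main}. By Lemma~\ref{lem:rigid}, that exponent is unavailable for non-affine $f$ at every positive definite $\Sigma$. The following estimate supplies the comparison needed for that limit. We return to Definition~\ref{def:dwm}.

\begin{proposition}\label{prop:thin}
Let Assumption~\ref{a:reg} hold, and let Assumption~\ref{a:sample} hold at both means. If $\tau:=M\sqrt{\tr\Sigma}\le s/(5\sqrt{n+2})$, then
\[
\bigl|\dwm^2(f_\sharp\alpha,f_\sharp\beta)-d_M^2(f(m_\alpha),f(m_\beta))\bigr|
\le c\,\tau\,\frac{\|m_\alpha-m_\beta\|^2}{\delta^2},
\]
where $c$ depends only on $n$, $L$ and $s$. In particular, the difference tends to zero as $\Sigma\to0$.
\end{proposition}

\begin{proof}
We begin with an observation from \cite[Appendix~A.4]{WLM}. For a fixed vector $b$, the difference $\E\|Y'-Y-b\|^2-\E\|Y'-Y\|^2$ depends only on the means of $Y$ and $Y'$. The optimal coupling therefore also minimizes $\E\|Y'-Y-b\|^2$. Taking $b=v(u)$, we obtain
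\[
\|g(u)-v(u)\|_\mu^2
\le\E\Bigl\|\int_0^1\bigl(J_f(X+tu)-J_f(m+tu)\bigr)u\,dt\Bigr\|^2
\le\tau^2\|u\|^2 .
\]
This implies \eqref{eq:close}, which was the only use of Assumption~\ref{a:local} in Lemma~\ref{lem:eig}. Hence $\|C^\dagger\|,\|F_{(n)}^\dagger\|\le9/a^2$.

Extend $C$ to $L^2(\mu)$ by zero on the orthogonal complement of the constants. By \eqref{eq:lip} and the last display, $\|F-C\|\le2L\tau\delta^2$. Since $\rank C=n$, the min--max principle gives $\lambda_{n+1}(F)\le\|F-C\|$, and so $\|F_{(n)}-C\|\le4L\tau\delta^2$. Any two matrices $P,Q$ of the same size satisfy
\[
\|P^\dagger-Q^\dagger\|\le3\max\{\|P^\dagger\|^2,\|Q^\dagger\|^2\}\,\|P-Q\|;
\]
see \cite[Theorem~3.3]{Stewart}. Applied on the span of the constants and the $g(u_i)$, this gives $\|F_{(n)}^\dagger-C^\dagger\|=O(\tau/\delta^2)$. Therefore
\[
|q_{\mathrm{WM}}-q_M|
\le\|F_{(n)}^\dagger-C^\dagger\|\,L^2\|h\|^2+2L\tau\|C^\dagger\|\,\|h\|^2
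=O(\tau\|h\|^2/\delta^2),
\]
with constants depending only on $n$, $L$ and $s$. Averaging over the two endpoints completes the proof.
\end{proof}

\end{document}
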